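# An adaptive trust-region algorithm without bounded matrices: how rough can the gradient be?

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem of Kamandi, Amini and Ahookhosh for their adaptive trust-region algorithm assumes that its modified BFGS matrices are bounded. For objectives on $\mathbb R^n$ that are bounded below, this paper replaces that assumption by a condition on the modulus of continuity of the gradient. With the Steihaug–Toint solver, the gradients tend to zero if the gradient is Hölder continuous with an exponent above an explicit number $\nu_n<\frac12-\frac1{4n}$. With exact subproblem solutions and $n\ge2$, an integral test characterizes the moduli, within a regular class, that guarantee a subsequence of gradients tending to zero. The modulus $\sqrt r\,\log^p(1/r)$, $p\ge0$, passes the test exactly when $p\le1/6$. For Hölder exponents above $1/2$, both versions have polynomial complexity.

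**Keywords** Unconstrained optimization · Trust-region method · Modified BFGS update · Modulus of continuity · Global convergence

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is continuously differentiable with gradient $g$. At an iterate $x_k$, with $f_k=f(x_k)$ and $g_k=g(x_k)$, a trust-region method obtains a trial step from

$$\min\ m_k(d):=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\delta .\tag{2}$$

Zhang et al. [18] and Shi and Guo [16] computed the radius $\delta$ from the current model. Kamandi, Amini and Ahookhosh [10] refined the latter rule and combined it with the modified BFGS update of Li and Fukushima [11]. Their main theorem states that the resulting algorithm, IATR, gives $\|g_k\|\to0$ if $f$ is bounded below and $\{B_k\}$ is bounded. The last hypothesis concerns the output of the algorithm, so it cannot be checked in advance.

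Several authors have weakened it for other trust-region methods. Powell [14] obtained $\liminf\|g_k\|=0$ for linearly growing matrices. Grapiglia et al. [8] and Rieussec and Bastin [15] reach this conclusion for broad classes of radius rules when $\sum_k1/(1+\max_{i\le k}\|B_i\|)=\infty$. The full limit in [15] still requires bounded matrices. For Lipschitz gradients and $\|B_k\|=O(k^p)$, Diouane et al. [5] proved sharp complexity bounds, of order $\varepsilon^{-2/(1-p)}$ for $p<1$ and exponential for $p=1$. The papers [4,6] relax Lipschitz continuity but keep a bound or a growth condition on $B_k$. On the quasi-Newton side, the analysis in [11] uses line searches and a Lipschitz gradient, and Gertz [7] adds a Wolfe search to a trust-region method. Three questions remain for IATR:

- Does its convergence theorem hold with no bound or growth condition on $B_k$?
- How much smoothness is then needed?
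- How many iterations are required to reach $\|g_k\|<\varepsilon$?

**Content** We leave the algorithm unchanged and assume that $f$ is bounded below. For the Steihaug–Toint solver, which is the one implemented in [10], Theorem 1 gives $\|g_k\|\to0$ when $g$ is Hölder continuous with exponent

$$\nu>\nu_n:=\tfrac12\Big(n-\sqrt{(n-1)^2+1}\Big).$$

Here $\nu_2\approx0.293$, and $\nu_n<\frac12-\frac1{4n}$ for all $n$. For exact solutions of (2) and $n\ge2$, Theorems 2 and 4 characterize the regular moduli that guarantee $\liminf\|g_k\|=0$. No Hölder exponent below $1/2$ does. Thus, for $\nu_n<\nu<1/2$, truncation provides a guarantee that exact solution does not. Theorem 3 gives polynomial complexity for both solvers when $\nu>1/2$.

Section 2 describes the algorithm and analyzes its convergence. Section 3 constructs the counterexample, and Section 4 concludes.

## 2 The algorithm and convergence analysis

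Let $d_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $T_k=\bar C\|g_k\|^{-\omega}$, where $\bar C>0$. The update in [10] is

$$B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{y_k^*y_k^{*T}}{d_k^Ty_k^*},\qquad y_k^*=y_k+\Big(T_k+\max\Big\{\frac{-d_k^Ty_k}{\|d_k\|^2},0\Big\}\Big)d_k .\tag{3}$$

It preserves positive definiteness and gives $\|B_{k+1}\|\ge T_k$. Hence, for the choice $\omega>0$ printed in [10], an infinite run cannot have both bounded matrices and $g_k\to0$. This is a further reason to remove the boundedness assumption. The shift in [11] corresponds to $\omega<0$, and we allow every real $\omega$.

Set $q_k=d_{k-1}$ if $k\ge1$ and $-g_k^Td_{k-1}>\tau\|g_k\|\|d_{k-1}\|$, and $q_k=-g_k$ otherwise. The distance to the minimizer of $m_k$ along $q_k$ is

$$\ell_k=-\frac{g_k^Tq_k}{q_k^TB_kq_k}\|q_k\| .$$

If $d$ is the trial step for the radius $\delta$, write $P_k(\delta)=m_k(0)-m_k(d)$. The radius below follows formulas (9)–(10) of [10].

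> **Algorithm 1: IATR**
>
> **Input:** $x_0$, $B_0\succ0$, $\bar\delta>0$, $\gamma>1$, and $c,\mu,\tau\in(0,1)$. Set $\delta_{-1}=0$.
>
> For $k=0,1,\dots$, while $g_k\ne0$:
> 1. For $p=0,1,\dots$, compute a trial step $d$ from (2) with $\delta=c^p\min\{\bar\delta,\max\{\ell_k,\gamma\delta_{k-1}\}\}$, until $f_k-f(x_k+d)\ge\mu P_k(\delta)$.
> 2. Set $\delta_k=\delta$, $P_k=P_k(\delta)$ and $x_{k+1}=x_k+d$. Update $B_k$ by (3).

The *exact solver* returns the minimizer of (2). The *Steihaug–Toint solver* [3] follows the polygonal path through the conjugate gradient iterates $z_0=0,z_1,\dots$ for $B_kz=-g_k$. It stops on reaching the boundary, or at the first $z_j$ whose residual $e_j=g_k+B_kz_j$ satisfies

$$\|e_j\|\le\rho_k:=\min\{1/10,\|g_k\|^{1/2}\}\|g_k\| .$$

We drop the boundedness assumption (H2) of [10] and use the following two assumptions, in which $w$ is increasing and $w(0+)=0$.

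**(H1)** The function $f$ is continuously differentiable and bounded below.

**(H3)** There is $L>0$ such that $\|g(x')-g(x)\|\le L\,w(\|x'-x\|)$ whenever $f(x)\le f(x_0)$ and $\|x'-x\|\le\bar\delta$.

For example, (H3) holds with $w(r)=r$ if $f$ is twice continuously differentiable and its level set is bounded. If it holds with $w(r)=r^\nu$, then it holds for every smaller positive exponent.

We use these standard facts about conjugate gradients [3,9]. The residuals are mutually orthogonal, $z_i^Te_i=0$, and the model decreases along the path. Moreover, $z_{i+1}-z_i$ is a positive multiple of $-\bar e_i$, where

$$\bar e_i=\frac1{S_i}\sum_{l\le i}\frac{e_l}{\|e_l\|^2},\qquad S_i=\sum_{l\le i}\|e_l\|^{-2},\qquad g_k^T\bar e_i=\|\bar e_i\|^2=\frac1{S_i}.\tag{4}$$

These averages also appear in residual smoothing [19].

**Lemma 1** *For either solver, the trial step $d$ has the following properties.*

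(a) *$P_k(\delta)$ is nondecreasing in $\delta$, and $P_k(\delta)\ge\frac12\|g_k\|\min\{\delta,\|g_k\|/\|B_k\|\}$.*

(b) *$d^TB_kd\le-g_k^Td$, and hence $P_k(\delta)\le-g_k^Td\le2P_k(\delta)$.*

(c) *Either $\|B_kd\|\ge\frac12\|g_k\|$ or $P_k(\delta)\ge\frac12\|g_k\|\delta$.*

*Proof* Part (a) is standard [3]. The exact step satisfies $(B_k+\lambda I)d=-g_k$ with $\lambda\ge0$ and $\lambda(\delta-\|d\|)=0$, which gives (b). If $\|B_kd\|<\|g_k\|/2$, then $\lambda\delta>\|g_k\|/2$ and $P_k(\delta)\ge\lambda\delta^2$, which gives (c).

The Steihaug–Toint step is a nonpositive combination of residuals, while $g_k+B_kd$ is a convex combination of two residuals. Orthogonality gives (b). If the path stops before $z_1$, the second alternative in (c) holds. Otherwise $g_k+B_kd$ is orthogonal to $g_k$, so $\|B_kd\|\ge\|g_k\|$. □

**Lemma 2** *Let a Steihaug–Toint step $d$ lie on the segment $(z_{j-1},z_j]$, and put $S=S_{j-1}$. Then*

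$$\|g_k\|^{-2}\le S\le\|g_k\|^{-2}+(n-1)\rho_k^{-2},\qquad-\frac{g_k^Td}{\|d\|}\ge S^{-1/2}\ge\frac{\rho_k}{\sqrt n}.$$

*If $\|d\|<\delta$, there is $\bar z$ with $\|g_k+B_k\bar z\|\le(S+\rho_k^{-2})^{-1/2}$ and $\bar z^TB_k\bar z\le2P_k(\delta)$.*

*Proof* We have $j\le n$ and $\|e_i\|>\rho_k$ for $i<j$, which bounds $S$. The vector $-d$ is a nonnegative combination of $\bar e_0,\dots,\bar e_{j-1}$, and $g_k^T\bar e_i\ge S^{-1/2}\|\bar e_i\|$ by (4). The triangle inequality gives the second estimate.

If $\|d\|<\delta$, then $d=z_j$ and $\|e_j\|\le\rho_k$. When $e_j=0$, take $\bar z=d$. Otherwise take the convex combination of $z_0,\dots,z_j$ whose residual is $\bar e_j$. The last bound follows by convexity from $z_i^TB_kz_i=2(m_k(0)-m_k(z_i))\le2P_k(\delta)$. □

Following Powell [13] and Byrd and Nocedal [1], we monitor traces and determinants. Put $h_k=\|d_k\|$, $N_k=\operatorname{tr}B_k$, $\Phi_k=\det(I+B_k)$, and

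$$u_k=-\frac{g_k^Td_k}{h_k},\qquad\kappa_k=\frac{d_k^Ty_k^*}{h_k^2},\qquad\Gamma_k=\frac{\|y_k^*\|^2}{d_k^Ty_k^*},\qquad R_k=\frac{\|B_kd_k\|^2}{d_k^TB_kd_k}.$$

Thus $d_k^TB_{k+1}d_k=\kappa_kh_k^2$. Under the first alternative of Lemma 1(c),

$$R_k\ge\frac{\|g_k\|^2}{8P_k},\qquad R_k\ge\frac{\|g_k\|}{2\delta_k}.\tag{5}$$

**Lemma 3** *Suppose that (H1) and (H3) hold. A trial step is accepted whenever*

$$L\|d\|\,w(\|d\|)\le(1-\mu)P_k(\delta).\tag{6}$$

*Step 1 is finite, $\sum_kP_k<\infty$, and $\|g_k\|\le G$ for some constant $G$. Furthermore,*

$$T_k\le\kappa_k\le T_k+\frac{Lw(h_k)}{h_k},\qquad\Gamma_k\le\kappa_k+\frac{L^2w(h_k)^2}{\kappa_kh_k^2},\qquad-\frac{g_{k+1}^Td_k}{h_k}\ge u_k-\kappa_kh_k,\tag{7}$$

$$N_{k+1}=N_k-R_k+\Gamma_k,\qquad\frac{\Phi_{k+1}}{\Phi_k}\le\frac{(1+\Gamma_k)h_k^2}{d_k^TB_kd_k}.\tag{8}$$

*Proof* Assumption (H3) gives $f_k-f(x_k+d)\ge-g_k^Td-L\|d\|w(\|d\|)$ for $\|d\|\le\bar\delta$. With Lemma 1, this proves (6) and the finiteness of Step 1. Taking $d=-\bar\delta g_k/\|g_k\|$ gives $\|g_k\|\le(f_0-\inf f)/\bar\delta+Lw(\bar\delta)$. The acceptance test gives $\mu\sum P_k\le f_0-\inf f$.

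Next, $\kappa_k=T_k+\max\{d_k^Ty_k,0\}/h_k^2$, and $y_k^*-\kappa_kd_k$ is the component of $y_k$ orthogonal to $d_k$. This yields (7).

The trace identity is immediate. The subtraction in (3) leaves a positive semidefinite matrix and multiplies $\Phi_k$ by $d_k^TB_k(I+B_k)^{-1}d_k/d_k^TB_kd_k\le h_k^2/d_k^TB_kd_k$. The addition then multiplies it by at most $1+\Gamma_k$. □

We now obtain the conclusion of [10, Theorem 1] without bounded matrices. The proof combines $\log\Phi_k$ with a potential that measures the position of the gradient relative to $B_k$ at every spectral scale.

**Theorem 1** *Suppose that (H1) holds and that (H3) holds with $w(r)=r^\nu$, where $\nu_n<\nu\le1$. Then Algorithm 1 with the Steihaug–Toint solver either stops at a stationary point or satisfies*

$$\lim_{k\to\infty}\|g_k\|=0 .$$

*Proof* We may take $\nu\le1/2$. Assume first that $\|g_k\|\ge\varepsilon>0$ for all $k$.

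By Lemmas 1 and 2, every trial step satisfies $2P_k(\delta)\ge-g_k^Td\ge a\|d\|$, where $a>0$ depends only on $\varepsilon$ and $n$. Hence $\sum h_k<\infty$, the iterates converge, and $g_k\to g_*\ne0$. By (6), all trial radii below some $r_0>0$ are accepted. Induction gives $\delta_k\ge\min\{\delta_0,cr_0\}$, so $d_k$ is interior for large $k$. For such $k$ we have $d_k^TB_kd_k=-g_k^Td_k\ge ah_k$.

Let $\rho=\lim\rho_k$ and $\eta=\rho/\|g_*\|<1$. Define

$$\varphi_k(\lambda)=\lambda g_*^T(B_k+\lambda I)^{-1}g_*,\qquad F_k(\lambda)=\min\Big\{n,\frac{\rho^2}{\varphi_k(\lambda)}-\eta^2\Big\},\qquad\Psi_k=\int_1^\infty F_k(\lambda)\frac{d\lambda}\lambda .$$

Since $0\le F_k(\lambda)\le\eta^2\|B_k\|/\lambda$, we have $0\le\Psi_k<\infty$.

Let $S$ and $\bar z$ be given by Lemma 2 for $d_k$. The norm $|v|=(\lambda v^T(B_k+\lambda I)^{-1}v)^{1/2}$ satisfies $|v|\le\|v\|$ and $|B_k\bar z|^2\le\lambda\bar z^TB_k\bar z$. Therefore

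$$\varphi_k(\lambda)^{1/2}\le\|g_*-g_k\|+(S+\rho_k^{-2})^{-1/2}+(2G\lambda h_k)^{1/2}.$$

The Cauchy–Schwarz inequality for $B_{k+1}+\lambda I$ gives

$$\varphi_{k+1}(\lambda)^{1/2}\ge\frac{|g_*^Td_k|/h_k}{(1+\kappa_k/\lambda)^{1/2}}\ge\frac{S^{-1/2}-\|g_*-g_k\|}{(1+\kappa_k/\lambda)^{1/2}}.$$

The numbers $S$ stay in a compact subset of $(0,\infty)$. Put $U_k=\rho^2S-\eta^2$ and fix a small $\zeta>0$. By Lemma 2 and the last two estimates, there is $Q\ge1$ such that, for all large $k$,

$$\begin{aligned}&-\zeta\le U_k\le n-1+\zeta,\\&F_k(\lambda)\ge U_k+1-\zeta&&\text{if }\lambda\le1/(Qh_k),\\&F_{k+1}(\lambda)\le U_k+\zeta&&\text{if }\lambda\ge Q\kappa_k .\end{aligned}\tag{9}$$

Also $B_{k+1}+\lambda I\preceq(1+\Gamma_k/\lambda)(B_k+\lambda I)$, so

$$F_{k+1}(\lambda)\le F_k(\lambda)+(n+1)\Gamma_k/\lambda .\tag{10}$$

Let $l_k=\log(1/h_k)$, which tends to infinity. By (7), there is $\xi_k\in[0,1-\nu]$ with

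$$\log\kappa_k=\xi_kl_k+O(1),\qquad\log(1+\Gamma_k)\le(2-2\nu-\xi_k)l_k+O(1).$$

Split $[1,\infty)$ at $\lambda_1=\max\{1,Q\kappa_k\}$, $\lambda_2=1/(Qh_k)$ and $\lambda_3=\max\{\lambda_2,\Gamma_k\}$. These points are in order for large $k$, because $\kappa_kh_k\to0$. By (9), $F_{k+1}-F_k$ is at most $n-1+2\zeta$ on the first and third intervals, and at most $-1+2\zeta$ on the second. By (10), the last interval contributes at most $n+1$ to the integral. Thus

$$\Psi_{k+1}-\Psi_k\le\big[n\xi_k-1+(n-1)(1-2\nu-\xi_k)_++4\zeta\big]l_k+O(1).$$

From (8) we also have $\log(\Phi_{k+1}/\Phi_k)\le(1-2\nu-\xi_k)l_k+O(1)$.

For $M\ge0$, consider the convex function

$$H(\xi)=n\xi-1+(n-1)(1-2\nu-\xi)_++M(1-2\nu-\xi).$$

It is negative on $[0,1-\nu]$ if it is negative at both endpoints, that is, if

$$(n-1+M)(1-2\nu)<1\quad\text{and}\quad M\nu>n(1-\nu)-1 .$$

For $n=1$, take $M=0$. For $n\ge2$, such an $M$ exists when $2\nu^2-2n\nu+n-1<0$, which holds because $\nu_n<\nu\le1/2$. Fix this $M$ and choose $\zeta$ with $\max H+4\zeta<0$. The increments of the nonnegative sequence $\Psi_k+M\log\Phi_k$ then tend to $-\infty$. This contradiction proves $\liminf\|g_k\|=0$.

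The last step is classical [3, Theorem 6.4.6]. Suppose that $\|g_k\|\ge2\varepsilon$ for infinitely many $k$. For each such $k$, let $k'>k$ be the first index with $\|g_{k'}\|<\varepsilon$. Then $\|x_{k'}-x_k\|\le(2/a)\sum_{i\ge k}P_i\to0$, whereas $\|g_{k'}-g_k\|>\varepsilon$. This contradicts (H3). □

We turn to the exact solver. Call $w:(0,\infty)\to(0,\infty)$ *regular* if $w(r)/\sqrt r$ is nonincreasing and $w(r)/r^\alpha$ is nondecreasing for some $\alpha>0$. Hölder exponents above $1/2$ are covered by $w(r)=\sqrt r$. Define

$$\chi(r)=\frac r{w(r)^2},\qquad\psi(t)=t\,w^{-1}(t).$$

Both functions are nondecreasing. For $\lambda\ge1$,

$$\chi(\lambda r)\le\lambda\chi(r),\qquad\lambda^3\psi(t)\le\psi(\lambda t)\le\lambda^{1+1/\alpha}\psi(t).\tag{11}$$

The decisive condition is

$$\int_0^1\psi(\chi(r))\,\frac{dr}r=\infty .\tag{12}$$

It holds for $w(r)=\sqrt r$ and fails for $w(r)=r^\nu$ with $\nu<1/2$. If $w(r)=\sqrt r\log^p(1/r)$ near zero and $p>0$, then $\psi(\chi(r))$ has the order of $(\log\frac1r)^{-6p}(\log\log\frac1r)^{-2p}$. In this case (12) holds exactly when $p\le1/6$.

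The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants independent of the iteration.

**Lemma 4** *Suppose that (H1) and (H3) hold with a regular $w$, that the exact solver is used, and that $\|g_k\|\ge\varepsilon>0$ for all $k$. Put $\pi_k=\min\{P_k/\delta_k,\tau\varepsilon/2\}$. The sufficiently large indices can be partitioned into finite blocks of consecutive integers with the following property. If $k\le j$ belong to a block with last index $m$, then*

$$\delta_j\ge\gamma^{j-k}\delta_k,\qquad\pi_j\ge\pi_k/2,\qquad P_m\gtrsim\psi(\pi_k).$$

*Proof* Here $T_k\asymp1$, so (7) gives $\kappa_kh_k\lesssim w(h_k)$. Choose $M'$ with $(1+\gamma/2)\kappa_kh_k^2\le M'\delta_kw(\delta_k)$, and set

$$M=\max\Big\{\frac{2M'}{1-\gamma^{-\alpha}},\frac{2L\sqrt\gamma}{1-\mu}\Big\}.$$

Call $k$ *terminal* if $\pi_k<Mw(\delta_k)$. We claim that every large nonterminal $k$ satisfies

$$\delta_{k+1}\ge\gamma\delta_k,\qquad\pi_{k+1}\ge\pi_k-M'w(\delta_k)\ge\pi_k/2 .\tag{13}$$

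For such $k$ we have $M\delta_kw(\delta_k)\le P_k\to0$, so $\gamma\delta_k<\bar\delta$.

If $\ell_{k+1}\ge\gamma\delta_k$, every trial radius $\delta$ at iteration $k+1$ is at most $\ell_{k+1}$. Moving along $q_{k+1}$ gives $P_{k+1}(\delta)\ge\tau\varepsilon\delta/2$. Hence $\pi_{k+1}=\tau\varepsilon/2$ and $\delta_{k+1}\lesssim P_{k+1}\to0$. By (6), a trial with radius $\delta_{k+1}/c$ would have been accepted. So the first trial was accepted, and (13) holds.

Otherwise the first trial radius is $\gamma\delta_k$. By (7), the feasible point $\gamma d_k$ gives

$$P_{k+1}(\gamma\delta_k)\ge\gamma(u_kh_k-\kappa_kh_k^2)-\tfrac12\gamma^2\kappa_kh_k^2\ge\gamma\delta_k\big(\pi_k-M'w(\delta_k)\big)\ge\tfrac12M\gamma\delta_kw(\delta_k).$$

This trial is accepted by (6), and (13) follows again.

End a block at each terminal index. The blocks are finite because $\delta_k\le\bar\delta$. For $k<j$ in one block, (13) and regularity give

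$$\pi_k-\pi_j\le M'\sum_{i=k}^{j-1}w(\delta_i)\le\tfrac12Mw(\delta_{j-1})\le\tfrac12\pi_{j-1}\le\pi_j .$$

Finally, $P_m\ge\pi_m\delta_m\ge\pi_mw^{-1}(\pi_m/M)\gtrsim\psi(\pi_k)$ by (11). □

**Theorem 2** *Suppose that (H1) and (H3) hold with a regular $w$ satisfying (12). Then Algorithm 1 with the exact solver either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof* Assume that $\|g_k\|\ge\varepsilon>0$ for all $k$, and consider only large indices. Since $P_m\to0$, Lemma 4 gives $\pi_k\to0$. Hence $\pi_k=P_k/\delta_k$, and (5) applies. Consequently

$$N_k\ge R_k\gtrsim1/P_k\to\infty,\qquad h_k\ge P_k/G .\tag{14}$$

Call $k$ *increasing* if $N_{k+1}>N_k$, and put $b_k=u_k/\kappa_k\lesssim1$. Since $w(r)/r$ is nonincreasing, $\kappa_kP_k\lesssim w(P_k/G)\to0$. For increasing $k$ we have $\Gamma_k>R_k$. Thus (7), (14) and $P_k\le u_kh_k$ give

$$1\lesssim\Gamma_kP_k\lesssim b_k/\chi(h_k).\tag{15}$$

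Along these indices $\Gamma_k\to\infty$, so $h_k\to0$ by (7). Then (15) implies $b_k\ge2h_k$.

At iteration $k+1$, consider the step of length $r=\min\{\delta_{k+1},b_k/2\}$ along $d_k$. By (7),

$$P_{k+1}\ge r\kappa_k(b_k-h_k)-\tfrac12\kappa_kr^2\gtrsim rb_k .$$

Let $m$ end the block containing $k+1$. If $r=\delta_{k+1}$, then $\pi_{k+1}\gtrsim b_k$. Otherwise $P_m\ge P_{k+1}/2\gtrsim b_k^2\gtrsim\psi(b_k)$. By Lemma 4, both cases give

$$P_m\gtrsim\psi(b_k)\quad\text{for increasing }k.\tag{16}$$

Let $J(N)=\int_1^N\psi(\chi(1/t))\,dt/t$, and let $m'<m$ be the ends of two consecutive blocks. We claim that

$$J(N_e)-J(N_s)\lesssim P_m\quad\text{for }(s,e)=(m',m'+1)\text{ and }(s,e)=(m'+1,m).\tag{17}$$

This is clear if no index in $[s,e)$ is increasing. Otherwise let $b$ be the largest $b_k$ over those indices, and put $Q=b/\chi(1/N_s)$. For $s\le k<e$, Lemma 4 and (14) give $P_k\gtrsim\gamma^{k-s}/N_s$, and hence $\chi(h_k)\gtrsim\chi(1/N_s)$. By (15), $Q\gtrsim1$, and $\Gamma_k\lesssim\gamma^{s-k}QN_s$ at the increasing indices. Summation gives $N_e\lesssim QN_s$. The function $\psi(\chi(1/t))$ is nonincreasing, so (11) and (16) yield

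$$J(N_e)-J(N_s)\lesssim\psi(b/Q)\log(2+Q)\lesssim\psi(b)\lesssim P_m .$$

Summing (17) over the blocks shows that $J(N_m)$ is bounded above. But $N_m\to\infty$, and (12) says that $J(\infty)=\infty$. □

Above the exponent $1/2$, the trace identity also gives a rate.

**Theorem 3** *Suppose that (H1) holds and that (H3) holds with $w(r)=r^\nu$, where $1/2<\nu\le1$. Put*

$$\sigma=\max\Big\{1+\omega,\frac{1-\omega}{2\nu-1}\Big\}.$$

*With either solver, Algorithm 1 reaches $\|g_k\|<\varepsilon$ within $O(\varepsilon^{-1-\sigma})$ iterations and $O(\varepsilon^{-1-\sigma}\log(1/\varepsilon))$ trial steps, as $\varepsilon\to0$.*

*Proof* The number $1/\nu$ is a convex combination of the two terms defining $\sigma$, so $\sigma\ge1/\nu\ge1$. Let $A=(1-\gamma^{-1/2})^{-1}$ and $r_k=a\|g_k\|^\sigma$. By (7) and $\|g_k\|\le G$, a sufficiently small constant $a>0$ ensures $r_k\le c\bar\delta$ and

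$$L(r_k/c)^\nu\le\min\Big\{\frac{c(1-\mu)}2,\frac1A\Big\}\|g_k\|,\tag{18}$$

$$\Gamma_k\min\{h_k,r_k\}\le T_kr_k+Lr_k^\nu+\frac{L^2r_k^{2\nu-1}}{T_k}\le\frac{\|g_k\|}{24A}.\tag{19}$$

Suppose that $\|g_k\|\ge\varepsilon$ for $k<K$. Put $X_k=\|g_k\|/\delta_k$, $Z_k=\|g_k\|^2/P_k$ and $E=\varepsilon^{1-\sigma}/a$.

Under the first alternative of Lemma 1(c), $X_k\le2R_k$ and $Z_k\le8R_k$. Under the second, $Z_k\le2X_k$, and $X_k\le E$ if $\delta_k\ge r_k$.

It remains to treat the second alternative with $k\ge1$ and $\delta_k<r_k$. By (6), (18) and Lemma 1(a), the radius $\delta_k/c$ would have been accepted. So no trial was rejected, and $\delta_k\ge\gamma\delta_{k-1}$. Then (18) gives $\|g_{k-1}\|\ge\gamma^{-1/2}\|g_k\|$, whence $X_k\le\gamma^{-1/2}X_{k-1}$.

Thus $X_k\le2R_k+E+\gamma^{-1/2}X_{k-1}$ for $1\le k<K$. With sums over $k<K$, we obtain

$$\sum Z_k\le8\sum R_k+2\sum X_k\le12A\sum R_k+2A(X_0+KE).$$

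Since $\|g_k\|/h_k\le Z_k$, (8) and (19) give $\sum R_k\le N_0+(\sum Z_k+KE)/(24A)$. Hence $\sum Z_k=O(1+KE)$. The inequality $K^2\varepsilon^2\le(\sum Z_k)(\sum P_k)$ now yields $K=O(\varepsilon^{-1-\sigma})$.

Finally, $\|B_k\|\le N_0+\sum\Gamma_i=O(1+KE)$. By Lemma 1(a) and (6), every radius below a fixed power of $\varepsilon$ is accepted. Each iteration therefore uses $O(\log(1/\varepsilon))$ trials. □

For Lipschitz gradients the iteration bound is $O(\varepsilon^{-2-|\omega|})$. For $\omega=(1-\nu)/\nu$ it is $O(\varepsilon^{-(1+\nu)/\nu})$, the order known for regularization methods with Hölder gradients [2].

## 3 Necessity of the integral condition

We prescribe a run first and then interpolate the objective, a strategy used for BFGS by Mascarenhas [12]. We need the following case of the Whitney–Glaeser extension theorem [17, Chapter VI, §4.6].

*Let $w$ be regular. Suppose that bounded data $(f,g)$ on a closed subset of $\mathbb R^n$ satisfy*

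$$\|g(x')-g(x)\|\lesssim w(r),\qquad|f(x')-f(x)-g(x)^T(x'-x)|\lesssim r\,w(r),\qquad r=\|x'-x\|.\tag{20}$$

*Then they extend to a bounded $C^1$ function on $\mathbb R^n$ whose gradient has modulus $O(w)$.*

**Theorem 4** *Let $n\ge2$, let $w$ be regular, and suppose that (12) fails. For every choice of $\bar C,\omega,\bar\delta,\gamma,c,\mu,\tau$, there are $x_0$, $B_0\succ0$ and a bounded $f$ satisfying (H1) and (H3) for which Algorithm 1 with the exact solver gives $\|g_k\|\to1$.*

*Proof* It suffices to take $n=2$, since one can add variables on which $f$ does not depend and use a block diagonal $B_0$.

**Planar formulas.** Let $v^\perp$ denote the rotation of $v$ by $\pi/2$. If $d_k$ is parallel to the unit vector $v$, then (3) becomes

$$B_{k+1}=\kappa(v+\zeta v^\perp)(v+\zeta v^\perp)^T+\Lambda v^\perp v^{\perp T},\qquad\kappa=\kappa_k,\quad|\zeta|=\frac{|y_k^Tv^\perp|}{\kappa h_k},\quad\Lambda=\frac{\det B_k}{v^TB_kv}.\tag{21}$$

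Its determinant is $\kappa\Lambda$. Write $g_{k+1}=-(sv+\beta v^\perp)$ and call $s$ the *slope*. The next Newton step satisfies

$$d=\frac s\kappa v+\frac{\beta-\zeta s}\Lambda(v^\perp-\zeta v),\qquad d^TB_{k+1}d=\frac{s^2}\kappa+\frac{(\beta-\zeta s)^2}\Lambda .\tag{22}$$

Suppose that $\|g_{k+1}\|\le2$, $|\zeta|\le1$, and $E:=\kappa/(\Lambda s^2)$ is small. Then $d$ is parallel to a unit vector $v'=v+O(|s|E)$. With $\Lambda'$ denoting the next value of $\Lambda$,

$$\|d\|=\frac{|s|}\kappa(1+O(E)),\qquad\Lambda'=\Lambda(1+O(E)),\qquad-g_{k+1}^Tv'=s(1+O(E)).\tag{23}$$

**The cycles.** For $j\ge j_0$, put $t_j=10^{-j}$ and $\theta_j=\max\{\chi(t_j),w(t_j)\}$. Since (12) fails, $\sum\psi(\theta_j)<\infty$ and $\theta_j\to0$. For large $j_0$, let $D_j$ be the number of the form $c^p\bar\delta$ in $(c\,w^{-1}(\theta_j),w^{-1}(\theta_j)]$. Then

$$\theta_j\gtrsim\sqrt{t_j},\qquad D_j\ge ct_j,\qquad\theta_j\asymp w(D_j),\qquad\sum\theta_jD_j<\infty .$$

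We omit the index $j$ on $t,\theta,D$. All $o(1)$ terms are uniformly small when $j_0$ is large.

Cycle $j$ starts at a point $X_j$ with gradient $G_j=-(t^{10}v+v^\perp)$. The previous radius is at least $ct$, and the matrix has the form (21) with

$$\tfrac12\le\Lambda t^{32}\le2,\qquad\bar C/2\le\kappa\le1/t,\qquad|\zeta|\le1 .\tag{24}$$

To start, take $x_0=0$, $g_0=(-1,0)^T$ and $B_0=\operatorname{diag}(1/(2\bar\delta),t_{j_0}^{-32})$. The first trial leads to $X_{j_0}=(\bar\delta,0)^T$. Assigning the gradient $G_{j_0}$ there, with $v=(1,0)^T$, gives (24).

All gradients in phases (a)–(d) below are $G_j+O(t^8)$, so $T_k=\bar C(1+o(1))$. The Newton steps have length $O(t^{10})$ and are therefore interior. The function values, assigned afterwards, will make each of them successful.

(a) Take $\lceil t^{-11}\rceil$ Newton steps, keeping the gradient equal to $G_j$ at every endpoint except the last. The first step has $E=O(t^{11})$. The others have $\kappa=T_k$, $\zeta=0$ and $E=O(t^{12})$. By (23), $s$ and $\Lambda$ change by total factors $1+O(t)$, and the direction changes by $o(1)$. The distance covered is $(1+o(1))10^j/\bar C$, and the radius grows to $\bar\delta$. Call the last two points $Y_0,Y_1$. Their distance is $h\asymp t^{10}$.

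(b) At $Y_1$, change the gradient parallel to the last step so that the slope becomes $-t^8$. Then $\zeta=0$ and $\kappa h-t^8\asymp t^{10}$. Hence $\kappa\asymp t^{-2}$ and $E=O(t^{14})$. By (23), the next step goes backwards to a point $Y_2$ lying ahead of $Y_0$ by a distance $\asymp t^{12}$.

(c) At $Y_2$, again change the gradient parallel to the last step. Slope zero would give a value $\kappa^0\asymp t^{-2}$ of $\kappa$. Choose the slope $\kappa^0/(\Lambda\theta)=O(t^{29})$, which gives $\kappa=\kappa^0(1+o(1))$. By (22), the step to the next point $Y_3$ has length $h'$ and unit direction $u$ satisfying

$$h'\asymp\frac1{\Lambda\theta},\qquad u=v+\theta v^\perp+o(\theta),\qquad-g(Y_2)^Tu=\theta(1+o(1)).$$

The current matrix $B$ satisfies $u^TBu=-g(Y_2)^Tu/h'\asymp\Lambda\theta^2$. Hence $\Sigma:=\det B/u^TBu\asymp t^{-2}\theta^{-2}$.

(d) Let $T$ be the value of $T_k$ at $Y_2$, and set

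$$g(Y_3)=g(Y_2)+y,\qquad y=h'Wu^\perp,\qquad W^2=T\,t_{j+1}^{-32}.$$

Since $h'\le t$, we have $\chi(h')\le\theta$. Therefore

$$\|y\|^2\asymp h'/\theta\le w(h')^2,\qquad\|y\|=O(t^{15}).\tag{25}$$

In the basis $(u,u^\perp)$, the updated matrix is

$$B'=\begin{pmatrix}T&W\\W&\Sigma+t_{j+1}^{-32}\end{pmatrix}.$$

Its eigenvalues are $\lambda_+=t_{j+1}^{-32}(1+o(1))$ and $\lambda_-=T\Sigma/\lambda_+=O(t^{29})$. Since $u^TB'u=T$, a unit eigenvector for $\lambda_-$ is $z=u+O(t^{16})$. Thus $-g(Y_3)^Tz=\theta(1+o(1))$, and the Newton step is longer than $\bar\delta$.

Every trial step at $Y_3$ therefore lies on the boundary, and its component orthogonal to $z$ has length at most $2/\lambda_+$. Uniformly for $D\le\delta\le\bar\delta$,

$$d(\delta)=\delta z+O(t^{32}),\qquad P(\delta)=\theta\delta(1+o(1)).\tag{26}$$

(e) The trials with radii $\bar\delta,c\bar\delta,\dots,D/c$ will be rejected, and the trial with radius $D$ will be accepted. Put $X_{j+1}=Y_3+d(D)$, and define $G_{j+1}$ using $v=d(D)/D$. We have

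$$\lambda_-\le v^TB'v\le\lambda_-+\frac4{D^2\lambda_+},\qquad\lambda_-\lambda_+D^2=T\Sigma D^2\gtrsim\theta^{-2}\to\infty .$$

Hence the new $\Lambda$ equals $\lambda_+(1+o(1))$. The gradient changes by $\theta(1+o(1))$ along $v$, and by $O(\theta^2+t^8)=o(\theta)$ along $v^\perp$. Thus $\zeta=o(1)$ and $\bar C/2\le\kappa=o(1/t)$. This restores (24) for cycle $j+1$.

**Function values.** On the initial step and on each Newton step, set $f_{k+1}=f_k+g_k^Td_k$. These steps are accepted by Lemma 1(b).

Fix $\mu'\in(\mu,\mu/c)$ and set $f(X_{j+1})=f(Y_3)-\mu'\theta D$. Define the affine functions

$$A_j(x)=f(X_j)+G_j^T(x-X_j).$$

At the earlier trial points of phase (e), assign the value and gradient of $A_{j+1}$. By (26), the actual reduction at all trial points of this phase is $\theta D(\mu'+o(1))$. The ratio of actual to predicted reduction is therefore $\mu'+o(1)>\mu$ at $\delta=D$. It is at most $c\mu'+o(1)<\mu$ at the larger radii, as required.

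Cycle $j$ decreases $f$ by $O(t^9+\theta D)$. This is summable, so all the data are bounded.

**Extension.** Let $\mathcal E_j$ consist of the iterates from $X_j$ to $Y_3$, together with the trial points rejected at the end of cycle $j-1$. By boundedness, it suffices to check (20) for $r\le1$, where $\sqrt r\lesssim w(r)$.

Within $\mathcal E_j$, the data are those of $A_j$ except at $Y_1,Y_2,Y_3$. There the gradients differ from $G_j$ by $O(t^8)$, and the values differ from $A_j$ by $O(t^{18})$. The pair $Y_2,Y_3$ satisfies (20) by (25), since both Taylor remainders vanish. Every other pair containing one of these three points has $r\gtrsim t^{12}$. Its gradient difference is $O(t^8)\lesssim\sqrt r$, and its remainder is $O(t^{18}+t^8r)\lesssim r^{3/2}$.

Now let $x\in\mathcal E_j$ and $x'\in\mathcal E_{j+1}$. The steps of phase (a) in both cycles make angles $o(1)$ with $d(D)$, so

$$r\gtrsim D+\|x-X_{j+1}\|+\|x'-X_{j+1}\| .$$

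The function $A_{j+1}-A_j$ has gradient $O(\theta)$, and its value at $X_{j+1}$ is $O(\theta D)$. The two quantities in (20) are thus $O(\theta)$ and $O(\theta r)$. This suffices, because $\theta\asymp w(D)\lesssim w(r)$.

Finally, the lengths of successive cycles grow by the factor $10+o(1)$, and their directions differ by $o(1)$. Points of $\mathcal E_j$ therefore have norm at least $(\frac89-o(1))10^{j-1}/\bar C$. Points of $\mathcal E_i$ with $i\le j-2$ have norm at most $(\frac19+o(1))10^{j-1}/\bar C$. Such pairs have $r>1$. The single isolated point $x_0$ affects only the constants.

The data set is closed, so the extension theorem applies. Subproblem (2) has a unique minimizer, and hence Algorithm 1 follows the prescribed run on the extended function. □

## 4 Concluding remarks

For objectives that are bounded below, the matrix assumption in the convergence theorem of [10] can be replaced by a condition on the gradient alone. With the Steihaug–Toint solver, the full conclusion $\|g_k\|\to0$ holds for every Hölder exponent above $\nu_n$. With the exact solver and $n\ge2$, condition (12) is necessary and sufficient among regular moduli for the guarantee $\liminf\|g_k\|=0$.

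We do not claim that $\nu_n$ is optimal, and for the exact solver we prove only the lower limit. The iterates in Theorem 4 are unbounded, so the necessity of (12) for objectives with bounded level sets is not settled here.
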